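# Short proofs of the decomposition and completeness theorems for recursive relational Bayesian networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaeger (2001) showed that a recursive relational Bayesian network (RRBN) with *noisy-or* and *mean* as its only combination functions can be turned, on every finite structure where it is acyclic, into a standard Bayesian network with Boolean nodes and at most three parents per node. For a fixed RRBN the network has $O(n^{k+q})$ nodes, where $n$ is the domain size, $k$ the maximal arity and $q$ the maximal quantifier depth. We give a simpler proof. Both combination functions are iterated convex combinations, and a tree of convex combinations becomes a Bayesian network once its constants are read as independent coins. With one additional lemma, the same size bound holds for all multilinear combination functions. We also give a short proof of Jaeger's completeness theorem: with unrestricted combination functions, RRBNs represent every isomorphism-compatible probabilistic relational model defined on all finite ordered structures.

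**Keywords:** relational Bayesian networks, knowledge based model construction, combination functions, first-order probabilistic representations

## 1. Introduction

### 1.1. From relational models to small networks

Suppose that each of $n$ stations is faulty with probability 0.1. Each station inspects one of the others, chosen at random, and raises an alert with probability 0.8 if that station is faulty. This description works for every $n\ge 2$. The obvious Bayesian network for it, however, gives the node $\mathtt{alert}(d)$ a table with $2^{n-1}$ rows.

Recursive relational Bayesian networks [5,6] are a language for such descriptions. The main result of Jaeger [6], which we call the *decomposition theorem*, says that the large tables can be avoided when the only combination functions are *noisy-or* and *mean*. Polynomially many auxiliary Boolean nodes then suffice to bring the number of parents down to three without changing the distribution [6, theorem 4.12 and the construction preceding it].

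A second result, the *completeness theorem* [6, theorem 3.1], concerns arbitrary combination functions. With these, the language represents every model that is defined on all finite ordered structures and respects isomorphisms.

### 1.2. Earlier constructions

Jaeger proves the decomposition theorem by transforming a network repeatedly. The argument has five parts:

1. Multilinear combination functions commute with expectations (one direction of theorem 4.5 in [6]).
2. Hence a layer of new nodes can be inserted above a node labelled with such a function (definition 4.7 and theorem 4.8).
3. This layer is joined to the node by a computation network. There is one for *noisy-or* and another for *mean*, the latter with its own inductive correctness proof.
4. A separate transformation deals with convex combinations (definition 4.11).
5. The transformations are iterated until none applies, and the nodes are counted.

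His completeness proof stores a structure in a matrix, converts the matrix entries to reciprocals of their indices, and builds special combination functions to compute those reciprocals.

Later work compiles the ground networks into arithmetic circuits [2] and connects the language with graph neural networks [8]. We know of no later proof that simplifies either theorem.

### 1.3. The present approach

We eliminate *noisy-or* and *mean* by two numerical identities before any random variable is introduced. Only one operation remains, and one independence argument handles it. Multilinearity, separate computation networks and the sequence of intermediate networks are no longer needed. Section 4.1 contains the entire proof and uses only the definitions in section 2.

The ingredients have precedents. Building a model from independent coins and deterministic rules is standard [3,9]. Multiplexer nodes appear in Boutilier et al. [1], and chain decompositions of *noisy-or* in Heckerman and Breese [4]. Pojer et al. [8] treat the convex combination as a weighted if-then-else that includes disjunction. Our weights $1/j$ for *mean* are those in Jaeger's tables, and our network is a close relative of his. The simplification lies in the proof.

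Two further results are independent of each other and are not needed for the main proof. Section 3 proves the completeness theorem. It keeps Jaeger's plan of encoding the data and applying the chain rule, but replaces the index arithmetic with one injective function on multisets. That device is familiar from the Weisfeiler–Leman test and its use by Xu et al. [10]. Section 4.2 extends the size bound to multilinear combination functions, using a classical counting circuit [7].

## 2. Recursive relational Bayesian networks

We recall the definitions of [6]. Let $R$ and $S$ be disjoint finite sets of relation symbols, called *probabilistic* and *predefined*. An $S$-structure $\mathcal D$ has a finite nonempty domain $D$. Its *atoms* are the expressions $\mathtt r(\boldsymbol d)$ with $\mathtt r\in R$ and $\boldsymbol d$ a tuple over $D$ of the appropriate length. An *instantiation* $I$ gives every atom a value in $\{0,1\}$.

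An *$S$-constraint* is a quantifier-free formula over $S$ and equality. We write $\tau$ for a tautology. A *combination function* maps finite multisets over $[0,1]$ into $[0,1]$. The main examples are

$$\textit{n-o}\{\!|p_1,\dots,p_m|\!\}=1-\prod_{j=1}^m(1-p_j),\qquad \textit{mean}\{\!|p_1,\dots,p_m|\!\}=\frac1m\sum_{j=1}^m p_j,$$

both with value 0 on the empty multiset. We abbreviate convex combinations by

$$[x,y,z]:=xy+(1-x)z.$$

On $\{0,1\}$ this is the Boolean function "if $x$ then $y$ else $z$".

**Definition 2.1.** *Probability formulas* are generated by four constructs:

1. constants $p\in[0,1]$;
2. indicators $\mathtt r(\boldsymbol v)$ with $\mathtt r\in R$;
3. convex combinations $[F_1,F_2,F_3]$;
4. expressions $\textit{comb}\{\!|F_1,\dots,F_l\mid\boldsymbol w;c(\boldsymbol v,\boldsymbol w)|\!\}$, where *comb* is a combination function, $c$ is an $S$-constraint, and the variables $\boldsymbol w$ become bound.

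The *length* $|F|$ is 1 in cases 1 and 2, and $1+\sum_i|F_i|$ otherwise. The *quantifier depth* $qd(F)$ is 0 in cases 1 and 2, $\max_i qd(F_i)$ in case 3, and $|\boldsymbol w|+\max_i qd(F_i)$ in case 4.

**Definition 2.2.** Fix $\mathcal D$. A *ground formula* $F$ results from substituting domain elements $\boldsymbol d$ for the free variables of a probability formula. In case 3 its *arguments* are the three formulas $F_i(\boldsymbol d)$. In case 4 they are the formulas $F_i(\boldsymbol d,\boldsymbol e)$, one for every $i\le l$ and every $\boldsymbol e\in D^{|\boldsymbol w|}$ with $\mathcal D\models c(\boldsymbol d,\boldsymbol e)$. Here $D^0$ consists of the empty tuple.

The *value* $F[I]$ is $p$ for a constant $p$, and $I(a)$ for an atom $a$. Otherwise it is obtained by applying $[\cdot,\cdot,\cdot]$ or *comb* to the values of the arguments. The set of atoms reached in this recursion is $Pa(F)$.

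**Definition 2.3.** An *RRBN* $\Phi$ consists of one formula $F_{\mathtt r}(\boldsymbol v)$ for each $\mathtt r\in R$, where $|\boldsymbol v|$ is the arity of $\mathtt r$. Put $|\Phi|:=\sum_{\mathtt r}|F_{\mathtt r}|$, and write $F_a:=F_{\mathtt r}(\boldsymbol d)$ for $a=\mathtt r(\boldsymbol d)$. We call $\Phi$ *acyclic on* $\mathcal D$ if the relation $b\in Pa(F_a)$ between atoms has no cycle. In that case $\Phi$ defines the distribution

$$P^\Phi_{\mathcal D}(I):=\prod_{a:\,I(a)=1}F_a[I]\prod_{a:\,I(a)=0}\bigl(1-F_a[I]\bigr).\tag{1}$$

**Example 2.4.** The stations of section 1.1 are described by $F_{\mathtt{faulty}}(v)\equiv0.1$ and

$$F_{\mathtt{alert}}(v)\equiv\textit{mean}\{\!|\,[\mathtt{faulty}(w),0.8,0]\mid w;\,w\ne v|\!\}.$$

## 3. Representations

Suppose that $S$ contains a binary symbol $<$. Call $\mathcal D$ *ordered* if $<$ is a strict linear order on $D$. A *probabilistic relational model* $P$ assigns to $S$-structures $\mathcal D$ distributions $P_{\mathcal D}$ on their instantiations. It is *compatible with isomorphisms* if every isomorphism $\mathcal D\to\mathcal D'$ carries $P_{\mathcal D}$ to $P_{\mathcal D'}$.

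**Theorem 3.1** (Jaeger's completeness theorem). *Let $P$ be defined on all ordered $S$-structures and compatible with isomorphisms. Then some RRBN $\Phi$ is acyclic on every ordered $\mathcal D$ and satisfies $P^\Phi_{\mathcal D}=P_{\mathcal D}$ there.*

*Proof.* Both $P$ and the semantics of RRBNs respect isomorphisms, so it suffices to consider the domains $\{1,\dots,n\}$ with their usual order.

The set of finite multisets over $[0,1]$ has the cardinality of $[0,1]$. Hence there is an injective combination function $h$. Define lists of formulas by

$$\langle\,\rangle:\equiv0,\qquad\langle F_1,\dots,F_m\rangle:\equiv h\{\!|F_1,F_1,\langle F_2,\dots,F_m\rangle\mid\emptyset;\tau|\!\}.$$

A multiset $\{\!|x,x,y|\!\}$ determines the pair $(x,y)$, so the value of a list of known length determines the values of its entries. Likewise the value of $\#w:\equiv h\{\!|1\mid u;u<w|\!\}$, with $u$ a new variable, determines the element $w$. Thus $\#\boldsymbol w:\equiv\langle\#w_1,\dots,\#w_m\rangle$ determines the tuple $\boldsymbol w$.

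Let $R=\{\mathtt r_1,\dots,\mathtt r_t\}$. Order the atoms first by the index of their symbol and then lexicographically. The statement "$\mathtt r_i(\boldsymbol w)$ precedes $\mathtt r_j(\boldsymbol v)$" is an $S$-constraint $c_{ij}(\boldsymbol v,\boldsymbol w)$. Let $K_j(\boldsymbol v)$ be the list with entries

$$h\{\!|1\mid u;\tau|\!\},\qquad\#\boldsymbol v,\qquad h\{\!|\#\boldsymbol w\mid\boldsymbol w;s(\boldsymbol w)|\!\}\quad(s\in S),$$

$$h\{\!|\langle\#\boldsymbol w,\mathtt r_i(\boldsymbol w)\rangle\mid\boldsymbol w;c_{ij}(\boldsymbol v,\boldsymbol w)|\!\}\quad(1\le i\le t).$$

For $a=\mathtt r_j(\boldsymbol d)$, the set $Pa(K_j(\boldsymbol d))$ consists of the atoms preceding $a$. The four kinds of entries determine, in turn, $n$, the tuple $\boldsymbol d$, the relations of $\mathcal D$, and the restriction $I_{<a}$ of $I$ to those atoms. We may therefore define a combination function $g_j$, for all $\mathcal D$, $\boldsymbol d$ and $I$ at once, by

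$$g_j\{\!|K_j(\boldsymbol d)[I]|\!\}:=P_{\mathcal D}(a=1\mid I_{<a}).$$

We give $g_j$ the value 0 when the condition has probability zero, and on all other multisets.

Put $F_{\mathtt r_j}(\boldsymbol v):\equiv g_j\{\!|K_j(\boldsymbol v)\mid\emptyset;\tau|\!\}$. Every atom depends only on earlier atoms, so $\Phi$ is acyclic. If $P_{\mathcal D}(I)>0$, then (1) is the chain rule for $P_{\mathcal D}(I)$. Otherwise, the last atom of the shortest initial segment of $I$ with probability zero contributes a factor 0 to (1). ∎

The function $h$ can be made explicit. Enumerate the finite multisets of rationals in $[0,1]$, send the $i$th to $1/i$, and send all other multisets to 0. Only rationals then occur in evaluating $K_j$, so the proof is unaffected.

## 4. Inference

### 4.1. The decomposition theorem

Fix $\mathcal D$ with $|D|=n$. Call a ground formula a *tree* if it is built from constants and atoms by convex combinations alone.

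**Lemma 4.1.** *Let $F$ be a ground formula whose only combination functions are noisy-or and mean. There is a tree $T$ with $Pa(T)=Pa(F)$, with $T[I]=F[I]$ for all $I$, and with $|T|+2\le3|F|n^{qd(F)}$.*

*Proof.* We use induction on $|F|$. For a constant or an atom take $T=F$. Otherwise let $T_1,\dots,T_m$ be trees for the arguments of $F$. For a convex combination take $T=[T_1,T_2,T_3]$. For a combination function take $T=U_m$, where $U_0:=0$ and

$$U_j:=[T_j,\,1,\,U_{j-1}]\quad\text{for }\textit{noisy-or},\qquad U_j:=[\tfrac1j,\,T_j,\,U_{j-1}]\quad\text{for }\textit{mean}.\tag{2}$$

The values satisfy $1-U_j=(1-T_j)(1-U_{j-1})$ in the first case and $jU_j=T_j+(j-1)U_{j-1}$ in the second. Hence $U_m$ is the noisy-or, respectively the mean, of $T_1,\dots,T_m$. The set of atoms is unchanged.

Each immediate subformula of $F$ supplies at most $n^{|\boldsymbol w|}$ arguments, where we take $|\boldsymbol w|=0$ for a convex combination. Therefore

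$$|T|+2\le3+\sum_{j=1}^m\bigl(|T_j|+2\bigr)\le3+3(|F|-1)n^{qd(F)}\le3|F|n^{qd(F)}.\qquad∎$$

**Theorem 4.2** (Jaeger's decomposition theorem). *Let $\Phi$ be an RRBN whose only combination functions are noisy-or and mean, and let $\Phi$ be acyclic on $\mathcal D$. Let $k$ be the maximal arity in $R$ and $q$ the maximal quantifier depth in $\Phi$. There is a Bayesian network with at most $3|\Phi|n^{k+q}$ Boolean nodes, each with at most three parents, that contains the atoms and has marginal distribution $P^\Phi_{\mathcal D}$ on them. For fixed $\Phi$ it can be constructed in time polynomial in $n$.*

*Proof.* For each atom $a$, take a separate copy $T_a$ of the tree for $F_a$, and read it as a network with edges directed towards the root:

- each occurrence of a constant $p$ is a new *coin*, that is, a parentless node that equals 1 with probability $p$;
- each occurrence of an atom $b$ is the node $b$ itself;
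- each inner vertex is a deterministic node computing $[x,y,z]$ from its inputs.

Let the node $a$ copy the root of $T_a$. The graph is acyclic because $Pa(T_a)=Pa(F_a)$, and no node has more than three parents. Each symbol $\mathtt r$ has at most $n^k$ atoms, and each of these accounts for at most $|T_a|+1\le3|F_{\mathtt r}|n^q$ nodes. This gives the size bound. The recursion in lemma 4.1 produces the network in polynomial time.

Fix an instantiation $I$. For a subtree $T$, let $X_T$ be the random bit obtained by evaluating $T$ with each atom $b$ replaced by the number $I(b)$ and each constant replaced by its coin. Thus $X_T$ is a function of the coins in $T$ alone. We claim that

$$E[X_T]=T[I].\tag{3}$$

This holds at the leaves. If $T=[A,B,C]$, then $A$, $B$ and $C$ have disjoint sets of coins. By independence and induction,

$$E[X_T]=E[X_A]E[X_B]+(1-E[X_A])E[X_C]=T[I].$$

Once the coins are tossed, acyclicity makes the values of the atoms the unique solution of the equations "$a$ equals the output of $T_a$". So the atoms take the values $I$ exactly when $X_{T_a}=I(a)$ for every $a$. These events involve disjoint sets of coins and are therefore independent. By (3), their probabilities are the factors in (1). ∎

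Theorem 4.12 of [6] phrases the size bound for the particular network $DG^\Phi_{\mathcal D}$ constructed there. Our count covers that network too. It has one node for each ground formula met in the recursion of lemma 4.1, and at most $2m$ further nodes for a combination function with $m$ arguments. It therefore spends at most $|T_a|$ nodes on the atom $a$.

### 4.2. Other combination functions

A combination function is *multilinear* if, for every $m$, its value on $\{\!|p_1,\dots,p_m|\!\}$ is a polynomial of degree at most one in each $p_j$. For independent random bits $X_j$, taking expectations monomial by monomial gives, as in [6, theorem 4.5],

$$E\bigl[\textit{comb}\{\!|X_1,\dots,X_m|\!\}\bigr]=\textit{comb}\{\!|E[X_1],\dots,E[X_m]|\!\}.\tag{4}$$

For a general function of $m$ arguments, Jaeger obtains computation networks with at most $m^6+m$ additional nodes by citing bounds on the formula size of symmetric functions [6, theorem 4.9]. Counting in binary, as in Muller and Preparata [7], needs only linearly many nodes. We include the argument.

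**Lemma 4.3.** *The bit $C_{X_1+\dots+X_m}$ can be computed from bits $X_1,\dots,X_m,C_0,\dots,C_m$ by a Boolean circuit with at most $3m$ gates, each with at most three inputs.*

*Proof.* For $m=0$ the output is $C_0$. Let $m\ge1$ and $m'=\lfloor m/2\rfloor$. Start with $B=X_m$ if $m$ is odd, and $B=0$ otherwise. For $i=1,\dots,m'$, use a parity gate and a majority gate to write $B+X_{2i-1}+X_{2i}$ as $B'+2Y_i$, and continue with $B'$ in place of $B$. At the end,

$$X_1+\dots+X_m=B+2(Y_1+\dots+Y_{m'}).$$

Put $C'_t:=[B,C_{2t+1},C_{2t}]$ for $0\le2t<m$. If $m$ is even, also put $C'_{m'}:=C_m$, noting that in this case $\sum_iY_i=m'$ forces $B=0$. The required bit is $C'_{Y_1+\dots+Y_{m'}}$. By induction, the total number of gates is at most $2m'+(m-m')+3m'\le3m$. ∎

**Theorem 4.4.** *Let $\Phi$ be acyclic on $\mathcal D$ and use only multilinear combination functions. Then a network as in theorem 4.2 exists, with the size bound replaced by $5|\Phi|n^{k+q}$.*

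*Proof.* For each ground formula $F$ we build a circuit of coins and deterministic gates that reads only atoms in $Pa(F)$. Its output will have expectation $F[I]$ when the atoms are replaced by their values under $I$. Constants, atoms and convex combinations are treated as in theorem 4.2.

For a combination function with arguments $G_1,\dots,G_m$, take circuits for the $G_j$ with disjoint sets of coins, and call their outputs $X_j$. Add new coins $C_0,\dots,C_m$, where the probability of $C_t=1$ is the value of *comb* on $t$ ones and $m-t$ zeros. Output $C_{X_1+\dots+X_m}$ by lemma 4.3. Its expectation is the left side of (4), which equals $F[I]$ by induction.

This step adds at most $4m+1$ nodes. The circuit sizes thus satisfy $s(F)+4\le5+\sum_j(s(G_j)+4)$, as they also do for convex combinations. The induction of lemma 4.1 gives $s(F)+4\le5|F|n^{qd(F)}$, and summing over the atoms gives the size bound.

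Finally, let each atom $a$ copy the output of its own circuit for $F_a$. The last paragraph of the proof of theorem 4.2 applies to these circuits unchanged. ∎

For fixed $\Phi$ this construction takes polynomial time, provided that its combination functions can be evaluated in polynomial time on lists of zeros and ones.

## 5. Conclusion

Over a given finite structure, the recurrences (2) reduce *noisy-or* and *mean* to convex combinations. The decomposition theorem then follows because disjoint sets of coins are independent. A counting circuit gives the same order of size for multilinear combination functions, and one injective combination function does all the encoding needed for completeness on ordered structures. As in [6], the size bounds concern the networks themselves and do not imply that inference in them takes polynomial time.
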